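# Counting $K_{t,t}$-Free $t$-Factors in Bipartite Graphs for Large $t$ or Limited Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimum-weight $K_{t,t}$-free $t$-factor of a simple bipartite graph can be found in polynomial time if the weights are vertex-induced on every $K_{t,t}$. We ask whether this hypothesis also allows one to count and sample such factors, each weighted by the product of its edge activities. Suppose that the logarithms of the activities are vertex-induced on every $K_{t,t}$. We give a fully polynomial randomized approximation scheme and an approximate sampler for all $n$-vertex bipartite graphs when $t\ge 64\ln n$. For every $t\ge2$, we obtain the same if the copies of $K_{t,t}$ are edge-disjoint or the maximum degree is below $3t/2$, and for $t=2$ also if the graph is subcubic. Conversely, every fixed pattern of activities that violates the hypothesis rules out such a scheme unless $\mathrm{NP}=\mathrm{RP}$. The algorithms combine a recent scheme of Chen and Liu with a Lorentzian gadget built from minors of a sign matrix. The case of small $t$ with unrestricted overlap is left open.

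## 1 Introduction

Let $G=(U,V;E)$ be a simple bipartite graph with $n$ vertices and $m$ edges, and let $t\ge2$ be an integer given as part of the input. For $b\in\mathbf Z_+^{U\cup V}$, a *$b$-factor* is an edge set having degree $b(v)$ at each vertex $v$. If $b\equiv t$, we speak of a *$t$-factor*. Denote by $\mathcal S_t$ the family of copies of $K_{t,t}$ in $G$. For $\mathcal K\subseteq\mathcal S_t$, an edge set is *$\mathcal K$-free* if it contains no member of $\mathcal K$, and it is *$K_{t,t}$-free* if it is $\mathcal S_t$-free. A copy of $K_{2,2}$ is a *square*.

Square-free 2-factors in bipartite graphs can be found in polynomial time by the algorithm of Hartvigsen [8]. Frank [6] introduced the problem for general $t$, and Pap [17] gave a direct combinatorial algorithm. With arbitrary weights the problem is NP-hard, as shown by Z. Király (see [6]).

A weight vector $w$ is *vertex-induced* on a subgraph if, on that subgraph, $w(uv)$ is the sum of a potential at $u$ and a potential at $v$. For weights vertex-induced on every $K_{t,t}$, Makai [13] proved dual integrality, Takazawa [18] gave a combinatorial strongly polynomial algorithm, and Paluch and Wasylkiewicz [16] gave a faster one. Kobayashi, Szabó and Takazawa [12] showed that the same condition characterizes M-concavity of the optimal value as a function of the degree sequence.

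These results concern a single optimal factor. We ask whether the vertex-induced condition also controls the distribution of all factors. Given *activities* $\lambda\in\mathbf Q_{>0}^E$, put $\lambda^M=\prod_{e\in M}\lambda(e)$ and
$$Z=\sum\{\lambda^M \mid M\text{ is a }K_{t,t}\text{-free }t\text{-factor of }G\}.$$
For $\lambda\equiv1$, this is the number of such factors. For $\lambda(e)=\beta^{w(e)}$ with $\beta\to0$, the minimum-weight factors dominate the sum. The counterpart of the hypothesis in [18] is the following.

**Assumption (A).** The vector $\log\lambda$ is vertex-induced on every member of $\mathcal S_t$.

We say that such a sum can be *approximated and sampled* if two randomized algorithms exist, both polynomial in the input size and $1/\varepsilon$. The first is an FPRAS: it estimates the sum within a factor $1\pm\varepsilon$ with probability at least $3/4$. The second, when the sum is positive, draws $M$ with probability proportional to $\lambda^M$, up to total variation distance $\varepsilon$.

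When nothing is forbidden, both algorithms follow from the permanent algorithm of Jerrum, Sinclair and Vigoda [10]. However, the $K_{t,t}$-free factors may carry an exponentially small share of the total weight, and no bipartite matching gadget can replace a forbidden square (see Section 6). Recently, counting common bases of two matroids was shown to admit an FPRAS by OpenAI [14] and by Chen and Liu [4]. The latter preprint treats general log-concave polynomials, and all our algorithms use it as a subroutine. We know of no earlier work on approximately counting $K_{t,t}$-free $t$-factors.

We prove that, under (A), the sum $Z$ can be approximated and sampled in each of the following cases:

- $t\ge64\ln n$, with no restriction on $G$ (Theorem 3.6);
- the members of $\mathcal S_t$ are pairwise edge-disjoint (Corollary 2.6);
- the maximum degree is below $3t/2$, or $t=2$ and the maximum degree is at most three (Theorem 4.3).

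The last case contains, for every $t$, all bipartite graphs of maximum degree $t+1$. We also show that every fixed violation of (A) makes approximation NP-hard, even for disjoint copies of $K_{t,t}$ (Theorem 5.1).

Replacing a forbidden subgraph by a constraint on its degree sequence follows Iwamasa, Kobayashi and Takazawa [9], who treated the unweighted search problem for fixed $t$. For counting, the constraint must carry the correct multiplicities, must be log-concave, and must be computable when $t$ is large. Section 2 constructs such a constraint. Section 3 deals with overlapping copies by showing that, for large $t$, it suffices to forbid a disjoint subfamily found by local search. Section 4 treats graphs of small degree, Section 5 proves hardness, and Section 6 discusses what remains.

Our notation is as follows. A subgraph $H$ has color classes $U(H)$, $V(H)$ and edge set $E(H)$. The set of edges at a vertex $v$ is $\delta v$, and $\delta W=\bigcup_{v\in W}\delta v$. We write $z^X=\prod_{p\in X}z_p$. Let $Z_{\mathcal K}$ be the sum of $\lambda^M$ over the $\mathcal K$-free $t$-factors, and let $\Pr_{\mathcal K}$ be the corresponding distribution. When discussing $t$-factors we assume $|U|=|V|\ge t$, since otherwise none exists. A $K_{t,t}$ contained in a $t$-factor is a connected component of that factor.

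## 2 A Counting Algorithm for Edge-Disjoint Forbidden Subgraphs

We use the following properties of Lorentzian polynomials, due to Brändén and Huh [3]; see also [1]. Such polynomials are homogeneous and have nonnegative coefficients. The zero polynomial is regarded as Lorentzian.

- **(L1)** A nonzero homogeneous multi-affine polynomial $f$ of degree $r$ with nonnegative coefficients is Lorentzian if and only if its support is the base family of a matroid and, for every $(r-2)$-set $Y$, the Hessian of $\partial^Yf$ has at most one positive eigenvalue.
- **(L2)** Homogeneous stable polynomials with nonnegative coefficients are Lorentzian. Examples are the elementary symmetric polynomials $e_k$, and $\det(\sum_p z_pc_pc_p^\top)$ for real vectors $c_p$.
- **(L3)** The class is closed under products, partial derivatives, and substitution of nonnegative linear forms for variables.
- **(L4)** Lorentzian polynomials are strongly log-concave. In particular, they are log-concave on the positive orthant.
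- **(L5)** If $\sum_k a_kz_1^kz_2^{r-k}$ is Lorentzian, then the sequence $a_k/\binom rk$ is log-concave and has no internal zeros.

**Theorem 2.1** (Chen and Liu [4, Theorem 1.6]). *Let $f$ and $g$ be log-concave multi-affine polynomials in $(z_p)_{p\in N}$ with nonnegative coefficients, given by coefficient oracles. Suppose that, for each of them, we are given a monomial in its support and a bound $R$ on the ratio of any two positive coefficients. Then the coefficient of $z^N$ in $fg$ has an FPRAS using a number of arithmetic operations and oracle calls polynomial in $|N|$, $\log R$ and $1/\varepsilon$.*

Our running times are measured in the same model.

Suppose that $E$ is partitioned into the edge sets of subgraphs, called *pieces*, and that each piece $H$ has a family $\mathcal F_H$ of allowed subsets of $E(H)$. An edge set $M$ is *admissible* if $M\cap E(H)\in\mathcal F_H$ for every $H$.

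A *gadget* for $H$ consists of a set $P_H$ of *ports* attached to vertices in $U(H)$, a set $P'_H$ of ports attached to vertices in $V(H)$, and numbers $g_H(A,B)\ge0$ for $A\subseteq P_H$ and $B\subseteq P'_H$. Take a variable $\xi_v$ for each vertex. For a set $C$ of ports, write $\xi^C$ for the product, over $p\in C$, of the variable of the vertex to which $p$ is attached. We require that
$$\sum_{A,B}g_H(A,B)\,\xi^{A\cup B}=\sum_{F\in\mathcal F_H}\lambda^F\prod_{uv\in E(H)\setminus F}\xi_u\xi_v, \tag{1}$$
$$f_H(z):=\sum_{A,B}g_H(A,B)\,z^{A\cup(P'_H\setminus B)}\quad\text{is Lorentzian.} \tag{2}$$
Thus the ports record the ends of the missing edges.

For example, a single unrestricted edge $e$ has a gadget with two ports $p,p'$ and
$$f_e=z_p+\lambda(e)z_{p'}.$$

Call a gadget *explicit* if it has polynomially many ports, its values are rationals computable in polynomial time, and a pair with positive value is known.

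**Proposition 2.2.** *If every piece has an explicit gadget, then the sum of $\lambda^M$ over admissible $b$-factors has an FPRAS.*

*Proof.* Put $c(v)=|\delta v|-b(v)$. The sum is the coefficient of $\prod_v\xi_v^{c(v)}$ in the product of the polynomials (1).

Let $N_v$ be the set of ports attached to $v$, and let $N$ be the set of all ports. Define $k(v)=c(v)$ for $v\in U$ and $k(v)=|N_v|-c(v)$ for $v\in V$. Then the sum is the total coefficient, in $f=\prod_Hf_H$, of the monomials $z^X$ with $|X\cap N_v|=k(v)$ for all $v$.

This total is zero unless $0\le k(v)\le|N_v|$ for all $v$. In the latter case it is the coefficient of $z^N$ in
$$f\cdot\prod_v e_{|N_v|-k(v)}\big((z_p)_{p\in N_v}\big).$$
Both factors are multi-affine and log-concave by (2) and (L2)–(L4). Their coefficients have polynomial bit length, so Theorem 2.1 applies. □

We now construct a gadget for $S\in\mathcal S_t$, where $\mathcal F_S$ consists of all proper subsets of $E(S)$. Recording only the degree sequence would require us to count 0–1 matrices with given margins exactly. We avoid this by spreading those numbers over squared minors of a matrix with rank-one blocks. Matrices of this shape are used by Gabow and Sankowski [7] to detect factors.

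Let $T$ be the power of two with $t\le T<2t$. Let $h$ consist of $t$ columns of the Sylvester–Hadamard matrix of order $T$. Then $h$ has entries $\pm1$ and $h^\top h=TI$. Number each color class of $S$ by $1,\dots,t$, so that vertices index the columns of $h$. Put
$$P_S=U(S)\times\{1,\dots,T\},\qquad P'_S=V(S)\times\{1,\dots,T\},$$
where a port is attached to its first coordinate. Define a $P_S\times P'_S$ matrix $Q$ by
$$Q\big((u,i),(v,j)\big)=\frac{h(i,v)\,h(j,u)}{T}.$$
Let $q(A,B)=(\det Q[A,B])^2$ if $|A|=|B|$, and let $q(A,B)=0$ otherwise. In particular, $q(\emptyset,\emptyset)=1$.

**Proposition 2.3.** *We have $\displaystyle\sum_{A,B}q(A,B)\,\xi^{A\cup B}=\prod_{uv\in E(S)}(1+\xi_u\xi_v)$.*

*Proof.* Define matrices $L$ and $R$, with columns indexed by $E(S)$, by
$$L((u,i),uv)=\frac{h(i,v)}{\sqrt T},\qquad R((v,j),uv)=\frac{h(j,u)}{\sqrt T},$$
all other entries being zero. Then $Q=LR^\top$.

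Let $X$ and $Y$ be the diagonal matrices on $P_S$ and $P'_S$ whose entry at a port is the variable of its vertex. Since $h^\top h=TI$, the matrices $L^\top XL$ and $R^\top YR$ are diagonal, with entries $\xi_u$ and $\xi_v$ at the edge $uv$. By expansion into principal minors and the Cauchy–Binet formula, the left-hand side of the proposition is
$$\det(I+XQYQ^\top)=\det\big(I+(L^\top XL)(R^\top YR)\big)=\prod_{uv\in E(S)}(1+\xi_u\xi_v).\qquad\square$$

To forbid $S$, we must delete the term with $A=B=\emptyset$. The next proposition permits this. At the level of supports, it reverses the relaxation of a circuit-hyperplane [15].

**Proposition 2.4.** *Let $f=\sum_Xc(X)z^X$ be a multi-affine Lorentzian polynomial, and let $X_0$ belong to its support. Suppose that $c(X_0-j+i)$ has the same positive value $a$ for all $j\in X_0$ and $i\notin X_0$. Then $f-c(X_0)z^{X_0}$ is Lorentzian.*

*Proof.* We check (L1). Let $X,X'$ be bases other than $X_0$, and let $i\in X\setminus X'$. There is $j\in X'\setminus X$ such that $X-i+j$ is a base for $f$. If this base is $X_0$, then $X=X_0-j+i$. In that case choose $i'\in X'\setminus X_0$. Since $i\notin X'$, we have $i'\notin X$, and $X-i+i'=X_0-j+i'$ is a base other than $X_0$. Hence the exchange axiom survives.

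A quadratic derivative $\partial^Yf$ changes only if $Y=X_0-j-j'$ for some $j,j'\in X_0$. It then has the form
$$c(X_0)z_jz_{j'}+a(z_j+z_{j'})\sum_{i\notin X_0}z_i+f_0,$$
where $f_0$ involves neither $z_j$ nor $z_{j'}$. Deleting the first term has the same effect as setting $z_{j'}=0$ and then replacing $z_j$ by $z_j+z_{j'}$. The result is Lorentzian by (L3). □

Suppose that $\log\lambda$ is vertex-induced on $S$. Then $\lambda(uv)=\pi(u)\pi(v)$ on $S$ for some positive rational $\pi$. Set
$$g_S(\emptyset,\emptyset)=0,\qquad g_S(A,B)=\lambda^{E(S)}\,\frac{q(A,B)}{\pi^{A\cup B}}\quad\text{otherwise}.$$
Substituting $\xi_v/\pi(v)$ for $\xi_v$ in Proposition 2.3 gives (1).

For (2), let $c_p$ be the columns of the matrix $(Q^\top\mid I)$. The Cauchy–Binet formula gives
$$\sum_{A,B}q(A,B)\,z^{A\cup(P'_S\setminus B)}=\det\Big(\sum_pz_pc_pc_p^\top\Big),$$
which is Lorentzian by (L2). Every entry of $Q$ has square $1/T^2$, so Proposition 2.4 applies with $X_0=P'_S$. Rescaling the variables now yields (2). The gadget is explicit, since any pair of singletons has positive value.

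**Theorem 2.5.** *Let $\mathcal K\subseteq\mathcal S_t$ be a given edge-disjoint family such that $\log\lambda$ is vertex-induced on each member. For any $b$, the sum of $\lambda^M$ over $\mathcal K$-free $b$-factors can be approximated and sampled.*

*Proof.* Take as pieces the members of $\mathcal K$ and the remaining single edges. Proposition 2.2 gives the FPRAS.

For sampling we use self-reduction [11]. Suppose that a vertex $v$ of some $S\in\mathcal K$ has an edge outside $S$. Split $v$ into two vertices, one taking the edges of $S$ and one taking the others. The factors with exactly $j$ edges of $S$ at $v$ are the factors of the split graph with demands $j$ and $b(v)-j$. This is an instance of the same kind, so the FPRAS lets us choose $j$ with nearly the correct probability.

After polynomially many such steps, every $S\in\mathcal K$ is a component of the graph. Its demands are not all equal to $t$, because the current instance has positive weight. We may therefore discard $\mathcal K$ and decide the edges one at a time in the same manner. □

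The sampling error can be made smaller than any inverse polynomial, so we treat samples from $\Pr_{\mathcal K}$ as exact from now on.

Assume (A) and $Z>0$. Call an edge-disjoint family $\mathcal K$ *sufficient* if $Z\ge Z_{\mathcal K}/2$. Given a sufficient family, we can sample $K_{t,t}$-free factors by rejection. We can also approximate
$$Z=Z_{\mathcal K}\cdot\Pr\nolimits_{\mathcal K}[M\text{ is }K_{t,t}\text{-free}]$$
by estimating the two factors separately. Whether $Z>0$ can be decided by [17] or [18]. It thus remains to find a sufficient family.

**Corollary 2.6.** *Assume* (A), *and suppose that the members of $\mathcal S_t$ that are contained in some $t$-factor are pairwise edge-disjoint. Then $Z$ can be approximated and sampled, even if these members are not listed.*

*Proof.* Start with $\mathcal K=\emptyset$ and draw $s$ samples from $\Pr_{\mathcal K}$. If one of them contains a $K_{t,t}$, add that copy to $\mathcal K$ and repeat. Otherwise stop. The family stays edge-disjoint, so there are at most $m$ additions. The probability of stopping at a family that is not sufficient is at most $(m+1)2^{-s}$. □

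## 3 Extension to Arbitrary Bipartite Graphs for $t\ge64\ln n$

In this section we assume (A) and $t\ge64\ln n$. The copies of $K_{t,t}$ may be exponentially many and may overlap arbitrarily. We show that a vertex-disjoint sufficient family exists nevertheless. Forbidding one copy changes the probabilities of the others, so our algorithm both adds and deletes members.

Put $\eta=1/(7n^2)$ and $p(\mathcal K,S)=\Pr_{\mathcal K}[E(S)\subseteq M]$. A vertex or subgraph is *outside* $\mathcal K$ if it shares no vertex with a member of $\mathcal K$. The sample size $s$ is fixed at the end of the section.

**Algorithm** Sufficient Family

**Step 0:** If $G$ has no $K_{t,t}$-free $t$-factor, halt. (Then $Z=0$.) Otherwise set $\mathcal K=\emptyset$.

**Step 1:** For each $S\in\mathcal K$, draw $s$ samples from $\Pr_{\mathcal K-S}$. If some $S$ occurs in fewer than $2\eta s$ of its samples, delete one such $S$ from $\mathcal K$ and repeat Step 1.

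**Step 2:** Draw $s$ samples from $\Pr_{\mathcal K}$. If some $S\in\mathcal S_t$ outside $\mathcal K$ occurs in more than $6\eta s$ of them, add one such $S$ to $\mathcal K$ and go to Step 1.

**Step 3:** Return $\mathcal K$.

To verify the algorithm, let $\mathcal K$ be a vertex-disjoint family and assume $Z>0$. Our estimates all come from the following property.

**Proposition 3.1.** *Let $W$ be a set of vertices outside $\mathcal K$ lying in one color class. Let*
$$f_W(z)=\sum_M\lambda^Mz^{M\cap\delta W},$$
*where $M$ ranges over the $\mathcal K$-free edge sets having degree $t$ at every vertex not in $W$. Then $f_W$ is Lorentzian of degree $t|W|$.*

*Proof.* By symmetry, assume $W\subseteq V$. Consider the polynomial $f=\prod_Hf_H$ in the proof of Proposition 2.2, with the pieces of Theorem 2.5 and $b\equiv t$. Each edge in $\delta W$ is a piece by itself, and the variable of its port in $W$ occurs exactly when the edge is chosen.

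For each $v\notin W$, identify the variables of $N_v$ and extract the coefficient of their $k(v)$th power. This produces $f_W$. Up to a positive constant, each extraction is a repeated derivative followed by setting the variable to zero, so (L3) applies. The degree is $t|U|-t|V\setminus W|=t|W|$. □

We first show that a member of $\mathcal K$ that is worth forbidding suppresses all copies that meet it.

**Proposition 3.2.** *Let $S\in\mathcal K$ and $p=p(\mathcal K-S,S)>0$. Under $\Pr_{\mathcal K}$, the probability that $M$ contains a $K_{t,t}$ sharing a vertex with $S$ is at most $4t(t+1)2^{-t/2}/p$.*

*Proof.* For a vertex $y$ of $S$, put $D_y=|(M\cap\delta y)\setminus E(S)|$. Suppose that $M$ contains a copy $S'\ne S$ meeting $S$. We claim that $D_y\ge t/2$ for some $y$.

Let $A=U(S)\cap U(S')$ and $B=V(S)\cap V(S')$. There are three cases.

- If $A=\emptyset$, then $B\ne\emptyset$, and $D_y=t$ for $y\in B$.
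- If $A=U(S)$, then $B\ne V(S)$, and $D_y=t$ for $y\in V(S)\setminus B$.
- Otherwise $D_y=t-|B|$ for $y\in A$, and $D_y\ge|B|$ for $y\in U(S)\setminus A$. One of these is at least $t/2$.

This proves the claim.

Now fix $y$ and let $a_k=\Pr_{\mathcal K-S}[D_y=k]$. Then $a_0\ge p$, and $a_k\le1-p$ for $k\ge1$. Apply Proposition 3.1 to $\mathcal K-S$ with $W=\{y\}$. By (L3) and (L5), the sequence $a_k/\binom tk$ is log-concave without internal zeros. For $k\ge1$ and $i=\lfloor k/2\rfloor$, it follows that
$$a_0a_k\le a_ia_{k-i}\frac{\binom tk}{\binom ti\binom t{k-i}}\le\frac{a_ia_{k-i}}{\binom ki}\le(1-p)(k+1)2^{-k}.$$
Hence $\Pr_{\mathcal K-S}[D_y\ge t/2]\le2(t+1)2^{-t/2}(1-p)/p$.

Sum over the $2t$ vertices of $S$. Since $\Pr_{\mathcal K}$ is obtained from $\Pr_{\mathcal K-S}$ by conditioning on an event of probability $1-p$, the bound follows. □

For the copies outside $\mathcal K$, a direct union bound is useless, as there may be exponentially many. We reduce their number by means of the following concentration inequality.

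**Theorem 3.3** (Cryan, Guo and Mousa [5]). *Let $\nu$ be a distribution on $r$-element sets whose generating polynomial is strongly log-concave. Let $\varphi$ be a real function on its support that changes by at most one when a single element is exchanged. Then, for $a\ge0$,*
$$\nu\big(|\varphi-\mathbf E_\nu\varphi|\ge a\big)\le2\exp\big(-a^2/(2r)\big).$$

For distinct vertices $x,y$ in the same color class, let $C_{xy}$ be the number of their common neighbors in $M$. Put $\gamma=2(2t+1)e^{-t/16}$.

**Proposition 3.4.** *If $x$ and $y$ are outside $\mathcal K$, then*
$$\min\big\{\Pr\nolimits_{\mathcal K}[C_{xy}=0],\ \Pr\nolimits_{\mathcal K}[C_{xy}=t]\big\}\le\gamma .$$

*Proof.* Let $W=\{x,y\}$. Let $a_k$, for $0\le k\le2t$, be the total coefficient in $f_W$ of the sets having $k$ edges at $x$. By Proposition 3.1, (L3) and (L5), this sequence is log-concave without internal zeros. Moreover, $a_t=Z_{\mathcal K}>0$. Hence there is $\theta>0$ with $\theta^ta_t\ge\theta^ka_k$ for all $k$.

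Multiply the variables of $\delta x$ by $\theta$ and normalize $f_W$. We obtain a strongly log-concave distribution $\nu$ on the $2t$-element subsets of $\delta W$. The event that $x$ has exactly $t$ edges has $\nu$-probability at least $1/(2t+1)$. Conditioned on this event, $\nu$ is the law of $M\cap\delta W$ under $\Pr_{\mathcal K}$.

A single exchange changes the number of common neighbors by at most one. One of the values $0$ and $t$ lies at distance at least $t/2$ from its mean under $\nu$. By Theorem 3.3, that value has $\nu$-probability at most $2e^{-t/16}$. Conditioning increases this by a factor of at most $2t+1$. □

We can now give the criterion that the algorithm aims at.

**Proposition 3.5.** *The family $\mathcal K$ is sufficient if*
$$p(\mathcal K-S,S)\ge\eta\quad\text{for all }S\in\mathcal K, \tag{3}$$
$$p(\mathcal K,S)\le7\eta\quad\text{for all }S\in\mathcal S_t\text{ outside }\mathcal K. \tag{4}$$

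*Proof.* All probabilities refer to $\Pr_{\mathcal K}$. Since $|\mathcal K|\le n/(2t)$, Proposition 3.2 and (3) show that $M$ contains a $K_{t,t}$ meeting a member of $\mathcal K$ with probability at most
$$14n^3(t+1)2^{-t/2}\le1/n.$$

For a vertex $x$ outside $\mathcal K$, let $R(x)$ consist of $x$ and those vertices $y$ outside $\mathcal K$, in the color class of $x$, that satisfy $\Pr[C_{xy}=t]>\gamma$. Call $M$ *exceptional* if some two vertices $x,y$ outside $\mathcal K$ in the same class satisfy
$$y\in R(x)\text{ and }C_{xy}=0,\qquad\text{or}\qquad y\notin R(x)\text{ and }C_{xy}=t.$$
By Proposition 3.4, each unordered pair causes this with probability at most $\gamma$. Thus $M$ is exceptional with probability at most $n^2\gamma/4\le1/n$.

Suppose that $M$ is not exceptional and contains some $S\in\mathcal S_t$ outside $\mathcal K$. Let $uv\in E(S)$. Since $S$ is a component of $M$, we have $C_{uy}=t$ for $y\in U(S)-u$ and $C_{uy}=0$ for $y\in U\setminus U(S)$. Hence $U(S)=R(u)$, and likewise $V(S)=R(v)$.

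The sets $R(\cdot)$ do not depend on $M$. So at most $|U||V|=n^2/4$ copies can arise in this way, and by (4) their total probability is at most $1/4$.

Altogether, $M$ contains a $K_{t,t}$ with probability at most $1/4+2/n$. This is less than $1/2$, because $n\ge2t\ge128\ln n$. □

It remains to bound the number of iterations. Suppose that every observed frequency is within $\eta$ of the true probability. Note that
$$Z_{\mathcal K+S}=(1-p(\mathcal K,S))\,Z_{\mathcal K}.$$
An addition therefore multiplies $Z_{\mathcal K}$ by at most $1-5\eta$, and a deletion multiplies it by at most $(1-3\eta)^{-1}$. Deletions never outnumber additions. After $a$ additions we thus have
$$Z\le Z_{\mathcal K}\le(1-2\eta)^aZ_\emptyset .$$
On the other hand,
$$Z_\emptyset/Z\le\Lambda:=\prod_{e\in E}\frac{1+\lambda(e)}{\min\{1,\lambda(e)\}}.$$
Hence $a\le(\ln\Lambda)/(2\eta)$, and at most $J=\mathrm O(n^3\ln\Lambda)$ batches of samples are drawn. We abort if this bound is exceeded. When the algorithm reaches Step 3, conditions (3) and (4) hold.

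Finally, $|\mathcal S_t|\le2^n$. By Hoeffding's inequality, $s=\mathrm O(\eta^{-2}(n+\log(J/\varepsilon)))$ samples per batch make all frequencies accurate with probability at least $1-\varepsilon$. The copies of $K_{t,t}$ in a sample are found by inspecting its components. We have proved the following.

**Theorem 3.6.** *Under* (A), *the sum $Z$ can be approximated and sampled for all $n$-vertex bipartite graphs and all $t\ge64\ln n$.*

## 4 Extension to Graphs of Small Degree

We return to arbitrary $t\ge2$. A degree bound can make the relevant copies disjoint.

**Proposition 4.1.** *If the maximum degree of $G$ is below $3t/2$, then the members of $\mathcal S_t$ that are contained in some $t$-factor are pairwise vertex-disjoint.*

*Proof.* Let $S$ lie in a $t$-factor $M$. Every vertex has fewer than $t/2$ edges outside $M$, and no edge leaving $S$ belongs to $M$.

Let $u\in U(S)$ and $y\in U\setminus U(S)$. They have fewer than $t/2$ common neighbors in $V(S)$, and fewer than $t/2$ outside $V(S)$. Thus $U(S)$ is the set of vertices having at least $t$ neighbors in common with $u$ in $G$. Also, $V(S)$ is the set of vertices adjacent to all of $U(S)$. So $u$ determines $S$, and the same holds for each vertex of $V(S)$. □

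This just misses the case of $t=2$ and maximum degree three, in which squares can form long chains. Let $G$ be subcubic, and call a component of the union of all its squares a *cluster*. A *terminal* of a cluster is a vertex of degree two in that cluster.

For a cluster $H$, let $\mathcal F_H$ consist of the square-free sets $F\subseteq E(H)$ such that $E(H)\setminus F$ is a matching covering all non-terminals. Take the clusters and the remaining single edges as pieces. The admissible 2-factors are then exactly the square-free ones. If some $\mathcal F_H$ is empty, then $Z=0$.

**Proposition 4.2.** *Under* (A), *every cluster $H$ with $\mathcal F_H\neq\emptyset$ has an explicit gadget.*

*Proof.* Attach one port to each vertex. Let $g_H(A,B)$ be the sum of $\lambda^F$ over those $F\in\mathcal F_H$ for which $E(H)\setminus F$ covers exactly $A\cup B$. Then (1) holds. Moreover, $f_H$ is a monomial times a homogeneous multi-affine polynomial $f^\circ$ in the terminal variables. We show that $f^\circ$ is computable and Lorentzian.

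Two squares with a common vertex have a common edge. Hence $H$ can be grown from one square by repeatedly adding a square that shares an edge with the current graph. Each such step adds paths of length at most three between current vertices of degree two. A path of length $k$ changes the number of vertices of degree two by $k-3$.

At every stage, therefore, at most four vertices can receive further edges. The coefficients of $f^\circ$ are computed by dynamic programming along this order. It suffices to record the degrees of these vertices in $F$, and which of them are joined by paths of $F$ of length one, two or three.

If $H$ has at most three terminals, then $f^\circ$ satisfies (L1). Indeed, every nonempty family of equal-sized subsets of a three-element set is a matroid base family. In degree two, the Hessian has trace zero and nonnegative determinant, and so has at most one positive eigenvalue.

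If $H$ has four terminals, then every added path has length three and joins two adjacent vertices of degree two. So $H$ is a ladder, with $\ell\ge1$ squares, say. By (A), potentials extend from each square to the next, so $\log\lambda$ is vertex-induced on all of $H$. After rescaling the variables, we may assume $\lambda\equiv1$.

Let $uv$ and $u'v'$ be the end rungs, with $u,u'\in U$. The matching $E(H)\setminus F$ covers equally many terminals in $U$ and in $V$. If it covers just $u,v'$ or just $u',v$, then it is the unique zigzag matching, which meets every square.

Otherwise it is a perfect matching of a subladder. Such a matching corresponds to a composition of the number of rungs into parts 1 (a rung) and parts 2 (two parallel edges). It misses a square exactly when two parts 2 are adjacent, or a part 2 is next to an uncovered end rung, or $\ell=1$ and the matching is empty.

Let $a_k$ be the number of compositions of $k$ into parts 1 and 2 with no two adjacent parts 2. Setting $a_{-2}=0$ and $a_{-1}=a_0=1$, we have $a_k=a_{k-1}+a_{k-3}$ for $k\ge1$. We obtain
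$$f^\circ=p\,z_uz_{u'}+q\,z_vz_{v'}+r\,(z_uz_{v'}+z_{u'}z_v)+z_uz_v+z_{u'}z_{v'},$$
where $p=a_{\ell+1}$, $q=a_{\ell-3}$ and $r=a_{\ell-1}\ge1$.

The support omits at most one pair, so it is a matroid base family. On the vectors that are symmetric and antisymmetric under $u\leftrightarrow u'$, $v\leftrightarrow v'$, the Hessian acts as
$$\begin{pmatrix}p&r+1\\ r+1&q\end{pmatrix}\quad\text{and}\quad-\begin{pmatrix}p&r-1\\ r-1&q\end{pmatrix},$$
respectively. It is therefore enough to prove $(r-1)^2\le pq\le(r+1)^2$.

Put $d_\ell=pq-r^2=a_{\ell+1}a_{\ell-3}-a_{\ell-1}^2$. The first values are as follows.

| $\ell$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $r$ | 1 | 1 | 2 | 3 | 4 |
| $d_\ell$ | $-1$ | 2 | 0 | $-3$ | 2 |

The required inequalities hold for $\ell=1,2$. For $\ell\ge3$, it suffices to show $|d_\ell|\le a_{\ell-1}$.

The roots $\theta_1,\theta_2,\theta_3$ of $\theta^3=\theta^2+1$ are distinct and have product one. Write $a_k$ as a linear combination of the powers $\theta_i^k$. The terms $\theta_i^{2\ell}$ cancel in $d_\ell$, so $d_\ell$ is a linear combination of the powers $\theta_i^{-\ell}$. Consequently $d_{\ell+3}=d_\ell-d_{\ell+1}$. Starting from $\ell=3,4,5$, induction gives
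$$|d_{\ell+3}|\le a_{\ell-1}+a_\ell\le a_{\ell+2}.\qquad\square$$

**Theorem 4.3.** *Under* (A), *the sum $Z$ can be approximated and sampled if the maximum degree is below $3t/2$, and also if $t=2$ and the maximum degree is at most three.*

*Proof.* The first case follows from Proposition 4.1 and Corollary 2.6. In the second case, Propositions 2.2 and 4.2 give the FPRAS.

To sample, decide the edges outside the clusters one at a time. A decided edge is a piece whose gadget polynomial is a monomial, so the FPRAS remains available. The clusters are then independent, and each is sampled by the dynamic program above. □

## 5 Activities That Are Not Vertex-Induced

The activities on a $K_{t,t}$ form a positive $t\times t$ matrix, and (A) says that every such matrix has rank one. We show that no other matrix can be admitted. This is the counting analogue of Király's hardness result and of the characterization in [12].

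**Theorem 5.1.** *Fix $t\ge2$ and a positive rational $t\times t$ matrix $W$ of rank at least two. Unless $\mathrm{NP}=\mathrm{RP}$, there is no FPRAS for $Z$, even on bipartite graphs of maximum degree $t+1$ in which the copies of $K_{t,t}$ are vertex-disjoint, each copy has activity matrix $W$ or its transpose, and all other activities are one.*

*Proof.* Order the rows and columns so that $\rho=W_{11}W_{22}/(W_{12}W_{21})>1$. We reduce from the maximum cut problem on a graph $\Gamma$ without isolated vertices.

Introduce a variable $\sigma(\cdot)\in\{1,2\}$ for each vertex and each edge of $\Gamma$, and let $k$ be the number of variables. For an edge $e=aa'$, impose the constraints $\sigma(a)=\sigma(e)$ and $\sigma(a')\ne\sigma(e)$. The largest number $\mathrm{opt}$ of simultaneously satisfiable constraints is the number of edges of $\Gamma$ plus the size of a maximum cut. Choose $s=\mathrm O(k)$ with $\rho^s\ge2^{k+2}$.

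For each constraint, take $2s$ copies of $K_{t,t}$ with activities $W$. Assign their $U$-sides to the vertex variable and their $V$-sides to the edge variable. On each side, give the first two vertices the labels 1 and 2, in an order specified below.

Arrange the sides assigned to each variable cyclically. Join the vertex labeled 2 on each side and the vertex labeled 1 on the next side to a new *connector*. Give the connectors demand $b=1$ and all other vertices demand $b=t$.

In a $b$-factor containing none of the copies, every side receives at least one connector edge. Each variable has as many connectors as sides, so every side receives exactly one. Hence, for each variable, all of these edges end at label 1 or all end at label 2. Such factors thus correspond bijectively to assignments $\sigma$. In each copy, the one missing edge joins the two vertices selected by $\sigma$.

Group the copies of a constraint into pairs. In a pair, label the first copy in the natural order, and reverse both sides of the second. The weight of the pair is proportional to $1/(W_{11}W_{22})$ if the two variables agree, and to $1/(W_{12}W_{21})$ otherwise. So the pair favors disagreement by the factor $\rho$. For an equality constraint, also reverse the $V$-labels of both copies.

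The total weight $Z_0$ of these factors now satisfies
$$C\rho^{s\cdot\mathrm{opt}}\le Z_0\le2^kC\rho^{s\cdot\mathrm{opt}}$$
for an explicit $C>0$. An estimate of $Z_0$ within a factor less than two therefore determines $\mathrm{opt}$.

It remains to raise the demands of the connectors to $t$. Take a second copy of the whole graph with the color classes interchanged, and join each connector to its duplicate by $t-1$ *links*. A link is obtained from $K_{t+1,t+1}$ by deleting a perfect matching and one further edge, and joining the two ends of that edge to the two connectors. All link vertices have degree $t$, so their edges belong to every $t$-factor.

A $K_{t,t}$ containing a link vertex would contain all its neighbors, and hence all $2t+2$ vertices of the link, which is impossible. A connector has only two neighbors outside the links, and they have no other common neighbor. So the only copies of $K_{t,t}$ are the intended ones, and $Z=Z_0^2$. An FPRAS would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. □

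If $W$ has one entry equal to two and all others equal to one, the construction is also polynomial in $t$. Taking $t$ large shows that (A) cannot be dropped from Theorem 3.6 either.

## 6 Concluding Remarks

The gadget of Section 2 cannot be replaced by a bipartite matching gadget, even for $t=2$. Attach a pair of pendant edges to each vertex of a forbidden square. For each square-free way of giving these four vertices degree two, record the used pendant edges at $U$ and the unused ones at $V$. The recorded sets are all four-element subsets of the eight pendant edges, except five of the six unions of two pairs.

These are the bases of the Vámos matroid, which is representable over no field [15]. The same record for a bipartite perfect matching gadget yields a minor of a transversal matroid, which is representable. Thus no such gadget has even the correct support.

We have not settled the case in which $t<64\ln n$ and the copies of $K_{t,t}$ overlap freely. In particular, we do not know whether the square-free 2-factors of a bipartite graph of maximum degree four can be approximately counted in polynomial time. The argument of Section 3 needs the copies that are left unforbidden to be rare in total, and for constant $t$ their expected number can grow linearly in $n$. The method of Proposition 2.2 would instead need gadgets for arbitrary unions of overlapping copies, of which Proposition 4.2 supplies only the subcubic ones.
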